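\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\MC}{MC}

\title{Adversarial Ground Costs Need Exponentially Many Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

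\begin{abstract}
Regularized optimal transport can be read as a game in which an adversary picks the ground cost. For two measures and the entropic regularizer, the adversary picks a separable cost, for which every transport plan is optimal. Paty and Cuturi proposed to repair this by requiring the cost to be nonnegative, or adversarial to all pairs among $N$ measures. We determine how much these repairs can achieve. Whatever the measures, the prior and the regularization strength, on every compact set $\Omega\subset\R^d$ of the ground space some plan is optimal for the adversarial cost and yet suboptimal for $|x-y|^2/2$ by at least $\frac{2d}{d+2}\big(|\Omega|/(\omega_dN^2)\big)^{2/d}$, where $\omega_d$ is the volume of the unit ball. On the ball, subexponentially many measures are therefore asymptotically no better than two. For every convex body $\Omega$ we construct $N$ measures that attain the bound as $N\to\infty$, up to a factor $1+O(\log d/d)$. We also find, to the same precision, the best approximation of the quadratic cost by a maximum of $K$ separable functions.
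\end{abstract}

\section{Introduction}

The usefulness of optimal transport (OT) in data analysis depends on the ground cost, which one would often like to learn. This can be done from labelled histograms \citep{CA}, or from observed transport values or plans \citep{GGM,BLS}. \citet{PC} found a route that needs only the measures. They proved that minimizing a convex function $F$ over couplings is the same as maximizing, over ground costs $c$, the unregularized OT value minus the penalty $F^*(c)$. The maximizer is then a candidate dissimilarity on the ground space.

\paragraph{Degeneracy of the adversarial cost}
The same work identifies an obstacle: for the entropic regularizer, among others, there is an optimal cost of the form $\phi(x)+\psi(y)$ \citep[\S5]{PC}. Such a cost gives all couplings the same value. Its authors suggest constraining the cost to be nonnegative (their \S3.2), making it adversarial to all pairs among $N$ measures, or letting it vary slowly along a sequence of measures (their \S6). They do not quantify what is gained, and we know of no later work that does. We ask how large $N$ must be for the adversarial cost to select plans that are nearly optimal for the quadratic cost.

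\paragraph{Maxima of separable functions}
The question leads to max-plus algebra. The least number of separable functions whose maximum is $c$ is the Barvinok rank of $c$ \citep{DSS}. \citet{AGLQ} use functions of low rank in optimal control, and their Proposition~3.1 shows, without a rate, that functions of finite rank are dense. Rates are known when the terms come from a fixed finite-dimensional family, such as quadratics with a given Hessian \citep{GMQ}. Here each term consists of two arbitrary functions, and this freedom changes the optimal constant (Remark~\ref{rk:simplex}).

\paragraph{Geometry of the duality gap}
\citet{MPW}, \citet{CPT} and \citet{MS} use Minty's change of variables to show that the set where one pair of Kantorovich potentials is tight, or nearly tight, is thin. The estimates of the last two works already suggest our exponent. To get the constant we use two other ideas. One is that the graph of an optimal map maximizes a pseudo-Riemannian volume \citep{KMW}, which guides our choice of a hard transport problem. The other is the passage from Blaschke--Santal\'o inequalities to transport inequalities \citep{Fathi,FGSZ}.

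\paragraph{Contributions}
Write $r_K$ for the radius of a ball of volume $|\Omega|/K$. Our results are the following.
\begin{enumerate}
\item For pointwise penalties, a cost that is adversarial to $K$ pairs is the maximum of $K$ separable functions and one function that does not depend on the data. For the entropic penalty, every cost of rank at most $K$ occurs (\S\ref{sec:char}).
\item Every cost of rank at most $K$ has an optimal plan on $\Omega$ whose excess quadratic cost is at least $\frac{2d}{d+2}r_K^2$. This holds for all $K$, all $d$ and all compact $\Omega$, and gives a lower bound of order $N^{-4/d}$ for $N$ measures (\S\ref{sec:lower}).
\item On any convex body, the best approximation of the quadratic cost from below in rank $K$ has error between $(2-o(1))r_K^2$ and $(2\theta_d^{2/d}+o(1))r_K^2$, where $\theta_d$ is the covering density of balls (\S\ref{sec:lower}, \S\ref{sec:upper}).
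\item Although the pairs among $N$ measures cannot be chosen independently, there are $N$ measures whose entropic adversarial cost achieves this upper bound with $K=N^2/4$ (\S\ref{sec:upper}).
\end{enumerate}

\section{Background on Optimal Transport and Notations}\label{sec:back}

The ground space $\X$ is a compact subset of $\R^d$, possibly finite. Costs are elements of $C(\X^2)$, and $q(x,y)=|x-y|^2/2$. A cost is \emph{separable} if it has the form $\phi\oplus\psi:(x,y)\mapsto\phi(x)+\psi(y)$ with $\phi,\psi$ continuous. It has \emph{rank at most $K$} if it is a maximum of $K$ separable costs. We write $|A|$ for the volume of a set and $\omega_d$ for that of the unit ball $B$. The quantity $\iota(P)$ is $0$ if $P$ holds and $+\infty$ otherwise. For a compact set $\Omega$ of positive volume,
\[
r_K:=\Big(\frac{|\Omega|}{\omega_dK}\Big)^{1/d}.
\]

\paragraph{Kantorovich duality}
For probability measures $\mu,\nu\in\Prob(\X)$, with set of couplings $\Pi(\mu,\nu)$,
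\[
\T_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi=\max_{\phi\oplus\psi\le c}\int\phi\,d\mu+\int\psi\,d\nu .
\]
We call continuous maximizers \emph{optimal potentials}. A plan concentrated on $\{\phi\oplus\psi=c\}$ for some $\phi\oplus\psi\le c$ is optimal. In particular, a plan on the graph of the gradient of a convex function is optimal for $q$. The value $\T_c$ is weakly continuous in the measures. See \citet[Chapter~1]{San}.

\paragraph{The Brenier map from $\Omega$ to $-\Omega$}
If $\Omega$ is compact with positive volume, there is a convex function $u$ whose gradient pushes Lebesgue measure on $\Omega$ to Lebesgue measure on $-\Omega$ \citep{Brenier}. If $\Omega$ is a convex body, then $u$ is smooth in the interior of $\Omega$, where $\det\nabla^2u=1$ \citep{Caf}.

\paragraph{Functional Santal\'o inequality}
We use the inequality of \citet{FM} in the form given by \citet[Theorem~2]{Lehec}. For every integrable $f\ge0$ on $\R^d$ there is $z\in\R^d$ with the following property. If $g\ge0$ is Borel, $\Phi:\R_+\to\R_+$ is continuous with compact support, and $f(z+x)g(y)\le\Phi(\sqrt{\ip xy})^2$ whenever $\ip xy\ge0$, then
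\begin{equation}\label{eq:santalo}
\int f\int g\le\Big(\int\Phi(|x|)\,dx\Big)^2 .
\end{equation}
We also use the isodiametric inequality: a set of diameter $2r$ has volume at most $\omega_dr^d$.

\paragraph{Covering density}
Let $\theta_d$ be the least density of a covering of $\R^d$ by equal balls. For any ellipsoid $E$, the cube $[0,L]^d$ can be covered by $(\theta_d+o(1))L^d/|E|$ translates of $E$ as $L\to\infty$. One has $\theta_1=1$ and $\theta_d=O(d\log d)$ \citep{Rogers}, so that $(4\theta_d)^{2/d}=1+O(\log d/d)$.

\section{Characterization of the Adversarial Cost for Several Measures}\label{sec:char}

\subsection{Definition and Examples}

Given $K$ pairs of measures, weights $a_k\ge0$ and a penalty $G:C(\X^2)\to\R\cup\{+\infty\}$ that is not identically $+\infty$, an \emph{adversarial cost} is a maximizer of
\begin{equation}\label{eq:pairs}
\sup_{c\in C(\X^2)}\ \sum_{k=1}^Ka_k\T_c(\mu_k,\nu_k)-G(c).
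\end{equation}
In \citet{PC}, $G$ is the conjugate $F^*$ of the regularized objective. Their problem for $N$ measures is the special case
\begin{equation}\label{eq:all}
\sup_{c\in C(\X^2)}\ \sum_{i\ne j}\T_c(\mu_i,\mu_j)-G(c).
\end{equation}

\begin{definition}
Let $b\in C(\X^2)$ or $b\equiv-\infty$. The penalty $G$ has \emph{floor} $b$ if $G(c')<G(c)$ whenever $G(c)<\infty$, $c'\ne c$ and $\min(b,c)\le c'\le\max(b,c)$.
\end{definition}

\begin{example}[Entropic regularization]\label{ex:ent}
Let $\rho$ be a finite measure with full support in $\X^2$, let $c_0$ be a prior cost, and let $\eps>0$. Up to a constant, entropic regularization corresponds to
\begin{equation}\label{eq:ent}
G(c)=\eps\int e^{(c-c_0)/\eps}\,d\rho ,
\end{equation}
which has floor $-\infty$. The linearized entropy of \citet[\S3.2]{PC} corresponds to $G(c)+\iota(c\ge0)$, which has floor $0$.
\end{example}

\begin{example}[Power regularizations]
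On a finite space, Tsallis regularization gives a positive multiple of $\sum(c_0-c)^{-s}$ on $\{c<c_0\}$, with $s>0$. Its floor is $-\infty$. For $1\le s<\infty$, the penalty $\|c-c_0\|_{L^s(\rho)}$ and its $s$-th power have floor $c_0$.
\end{example}

\subsection{Adversarial Costs Have Low Rank}

The following extends the separability result of \citet[\S5]{PC} from one pair to $K$ pairs.

\begin{theorem}\label{thm:rank}
Suppose that $G$ has floor $b$ and that $c_\star$ maximizes \eqref{eq:pairs}. Let $(\phi_k,\psi_k)$ be optimal potentials for $\T_{c_\star}(\mu_k,\nu_k)$. Then
\begin{equation}\label{eq:form}
c_\star=\max(b,\ \phi_1\oplus\psi_1,\dots,\phi_K\oplus\psi_K).
\end{equation}
\end{theorem}
\begin{proof}
Replacing $c_\star$ by $\max(b,c_\star)$ does not decrease any transport term, and it strictly decreases $G$ unless the two costs agree. Hence $c_\star\ge b$. The right-hand side $m$ of \eqref{eq:form} then satisfies $b\le m\le c_\star$. Since $\phi_k\oplus\psi_k\le m$, we have $\T_m(\mu_k,\nu_k)\ge\T_{c_\star}(\mu_k,\nu_k)$ for each $k$. If $m\neq c_\star$, then $G(m)<G(c_\star)$, a contradiction.
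\end{proof}

In particular, for one pair the linearized entropy gives $c_\star=(\phi\oplus\psi)_+$. For the entropic penalty, the theorem has a converse.

\begin{proposition}\label{prop:converse}
Let $G$ be given by \eqref{eq:ent}, with any $c_0$, $\eps$ and $\rho$. Every cost $\bar c$ of rank at most $K$ is the unique maximizer of \eqref{eq:pairs} for some $K$ weighted pairs.
\end{proposition}
\begin{proof}
Write $\bar c=\max_k\phi_k\oplus\psi_k$, and partition $\X^2$ into Borel sets $Z_k$ on which the $k$-th term is maximal. Let $\pi=e^{(\bar c-c_0)/\eps}\rho$ and $a_k=\pi(Z_k)$. Let $\mu_k,\nu_k$ be the marginals of $\pi|_{Z_k}/a_k$, or any measures if $a_k=0$. Then $\sum_ka_k\T_c(\mu_k,\nu_k)\le\int c\,d\pi$ for all $c$, with equality at $\bar c$. Pointwise maximization shows that $\bar c$ is the unique continuous maximizer of $\int c\,d\pi-G(c)$.
\end{proof}

Letting the cost vary in time, as in \citet[\S6]{PC}, does not raise the rank when increments are measured in the norm of $C(\X^2)$.

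\begin{proposition}\label{prop:time}
Let $G_1,\dots,G_K$ have the same floor $b$, and let $D:\R_+\to\R$ be nondecreasing. If $(c_1,\dots,c_K)$ maximizes
\[
\sum_{t=1}^K\big(\T_{c_t}(\mu_t,\mu_{t+1})-G_t(c_t)\big)-\sum_{t=1}^{K-1}D(\|c_t-c_{t+1}\|_\infty),
\]
then each $c_t$ is the maximum of $b$ and $K$ separable costs.
\end{proposition}
\begin{proof}
Replacing every $c_t$ by $\max(b,c_t)$ increases no increment, so $c_t\ge b$ as before. Let $(\phi_s,\psi_s)$ be optimal potentials at time $s$, and let $\Delta_{st}$ be the sum of the increments $\|c_j-c_{j+1}\|_\infty$ between times $s$ and $t$. Put
\[
m_t=\max\big(b,\ \max_s(\phi_s\oplus\psi_s-\Delta_{st})\big).
\]
Then $\max(b,\phi_t\oplus\psi_t)\le m_t\le c_t$ and $\|m_t-m_{t+1}\|_\infty\le\|c_t-c_{t+1}\|_\infty$. Optimality forces $m_t=c_t$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Quadratic Cost}

We judge a cost by the plans it selects. In this way a lower bound cannot be escaped by rescaling the cost or adding a separable function to it.

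\begin{definition}
The \emph{regret} of a cost $c$ on a compact set $\Omega\subset\X$ is
\[
\Reg_\Omega(c)=\sup\Big\{\int q\,d\pi-\T_q(\mu,\nu)\ :\ \mu,\nu\in\Prob(\Omega),\ \pi\text{ optimal for }\T_c(\mu,\nu)\Big\}.
\]
\end{definition}

If $\pi$ is optimal for $c$ and $\gamma$ is optimal for $q$, then $\int q\,d(\pi-\gamma)\le\int(q-c)\,d(\pi-\gamma)$. Therefore
\begin{equation}\label{eq:osc}
\Reg_\Omega(c)\le\osc_\Omega(q-c):=\max_{\Omega^2}(q-c)-\min_{\Omega^2}(q-c).
\end{equation}
We will bound the left side from below and the right side from above.

For compactly supported probability measures with means $m_\mu$ and $m_\nu$, define the maximal covariance
\[
\MC(\mu,\nu)=\max_{\gamma\in\Pi(\mu,\nu)}\int\ip xy\,d\gamma-\ip{m_\mu}{m_\nu}.
\]
The next lemma is an analogue, for bounded densities, of the entropy inequality of \citet{Fathi}. It is an equality for uniform measures on balls of radius $r$.

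\begin{lemma}\label{lem:cov}
If $\mu$ and $\nu$ have densities at most $1/(\omega_dr^d)$, then $\MC(\mu,\nu)\ge\frac d{d+2}r^2$.
\end{lemma}
\begin{proof}
The quantity $M=\MC(\mu,\nu)$ is invariant under translations, so assume $m_\nu=0$. We may also assume $M<r^2$. By duality there are continuous functions $v_1,v_2$ on the supports of $\mu,\nu$ with
\[
v_1(x)+v_2(y)\ge\ip xy,\qquad \int v_1\,d\mu=\int v_2\,d\nu=M/2 .
\]
Let $f=(r^2/2-v_1)_+$ on the support of $\mu$, and let $z$ be the point that \eqref{eq:santalo} provides for $f$. Let $g(y)=(r^2/2-v_2(y)+\ip zy)_+$ on the support of $\nu$. Both functions are zero elsewhere. Where $f(z+x)g(y)>0$ we have $f(z+x)+g(y)\le r^2-\ip xy$. By the arithmetic--geometric mean inequality, \eqref{eq:santalo} applies with $\Phi(s)=(r^2-s^2)_+/2$, for which $\int\Phi(|x|)\,dx=\omega_dr^{d+2}/(d+2)$.

The density bound gives $\int f\ge\omega_dr^d\int f\,d\mu\ge\omega_dr^d(r^2-M)/2$. The same bound holds for $g$, because $m_\nu=0$. Hence $(r^2-M)/2\le r^2/(d+2)$, which is the claim.
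\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Omega\subset\X$ be compact with positive volume. Every cost $c$ of rank at most $K$ satisfies
\[
\Reg_\Omega(c)\ge\frac{2d}{d+2}\,r_K^2 .
\]
If $\Omega$ is a convex body, then moreover $\Reg_\Omega(c)\ge(2-o(1))r_K^2$ as $K\to\infty$, uniformly in $c$.
\end{theorem}
\begin{proof}
Write $c=\max_k\phi_k\oplus\psi_k$, and let $T=\nabla u$ be the Brenier map from $\Omega$ to $-\Omega$. The sets
\[
A_k=\{x\in\Omega:\ c(x,-T(x))=\phi_k(x)+\psi_k(-T(x))\}
\]
cover almost all of $\Omega$, so one of them has volume at least $\omega_dr_K^d$. Let $\mu$ be uniform on that set, and put $\nu=(-T)_\#\mu$ and $\nu'=T_\#\mu$. Since $T$ preserves Lebesgue measure, all three measures have densities at most $1/(\omega_dr_K^d)$.

The plan $\pi=(\mathrm{id},-T)_\#\mu$ is concentrated on $\{\phi_k\oplus\psi_k=c\}$, so it is optimal for $c$. The plan $(\mathrm{id},T)_\#\mu$ maximizes the covariance between $\mu$ and $\nu'$, because $u$ is convex. As $m_{\nu'}=-m_\nu$,
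\[
\int q\,d\pi-\T_q(\mu,\nu)=\max_{\gamma\in\Pi(\mu,\nu)}\int\ip xy\,d\gamma+\int\ip x{T(x)}\,d\mu=\MC(\mu,\nu)+\MC(\mu,\nu').
\]
Applying Lemma~\ref{lem:cov} to both terms proves the first claim.

Now let $\Omega$ be a convex body. Fix $\lambda\in(0,1)$ and a convex body $\Omega_0$ in the interior of $\Omega$ with $|\Omega_0|\ge\lambda^d|\Omega|$. Put $H=\nabla^2u$. There are $\kappa,s_0>0$ such that, on $\Omega_0$, we have $H\succeq\kappa I$, and $H(x')\succeq\lambda H(x)$ whenever $|x-x'|\le s_0$. One of the compact sets $A=A_k\cap\Omega_0$ has volume at least $\omega_d(\lambda r_K)^d$. For $x,x'\in A$, the uniform plan on the two points $(x,-T(x))$ and $(x',-T(x'))$ is optimal for $c$. Exchanging the two targets shows that
\[
\Reg_\Omega(c)\ge\tfrac12\ip{x-x'}{T(x)-T(x')}.
\]
If $\diam A>s_0$, this gives $\kappa s_0^2/2$, which exceeds $2r_K^2$ for large $K$. Otherwise fix $x_0\in A$. The set $H(x_0)^{1/2}A$ has the same volume as $A$, so by the isodiametric inequality there are $x,x'\in A$ with $|H(x_0)^{1/2}(x-x')|\ge2\lambda r_K$. On the segment $[x,x']$ we have $H\succeq\lambda H(x_0)$, so the regret is at least $2\lambda^3r_K^2$. Since $\lambda$ is arbitrary, the second claim follows.
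\end{proof}

\begin{corollary}\label{cor:N}
Suppose that the floor of $G$ is $-\infty$ or separable, as for the entropic, linearized entropic and Tsallis penalties. For any $N$ measures and any compact $\Omega\subset\X$, every maximizer $c_\star$ of \eqref{eq:all} satisfies
\[
\Reg_\Omega(c_\star)\ge\frac{2d}{d+2}\Big(\frac{|\Omega|}{\omega_d}\Big)^{2/d}N^{-4/d}.
\]
For a sequence of $N$ measures as in Proposition~\ref{prop:time}, each $c_t$ satisfies this bound with $N^{-2/d}$ in place of $N^{-4/d}$.
\end{corollary}
\begin{proof}
The rank is at most $N(N-1)+1\le N^2$ in the first case, and at most $N$ in the second.
\end{proof}

On the unit ball every cost has regret at most $2$. Separable costs attain this value, with a plan that swaps two antipodal points. By Corollary~\ref{cor:N} and the inequality $(1+2/d)^d\le e^2$, bringing the regret down to $2\lambda$ requires
\[
N\ge e^{-1/2}\lambda^{-d/4}.
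\]
Thus, if $N=e^{o(d)}$, the regret of the adversarial cost tends to that of a separable cost.

\begin{remark}[Finite ground spaces]
Let $\X\subset\Omega$ be finite, with every point of $\Omega$ within distance $t$ of $\X$. Pull a cost $c$ of rank at most $K$ back to $\Omega$ by a Borel nearest-point map. The first part of the proof of Theorem~\ref{thm:lower} produces a plan on which a single term is maximal, so its image in $\X^2$ is optimal for $c$. The projection changes $q$ by at most $2t\diam\Omega$. Hence $\Reg_\X(c)\ge\frac{2d}{d+2}r_K^2-4t\diam\Omega$.
\end{remark}

\subsection{Other Costs and Other Floors}

If the floor is the prior $c_0$, the adversarial cost may inherit a useful geometry from it. Learning a smooth cost that differs from the floor is still slow.

\begin{proposition}\label{prop:general}
Let $\bar c\in C(\X^2)$ be of class $C^2$ near an interior point $(x_0,y_0)$ of $\X^2$. Suppose that, at this point, $\nabla^2_{xy}\bar c$ has rank $\ell\ge1$ and $b\ne\bar c$. There is $\kappa>0$, depending only on $\bar c$ and $b$, such that every cost of the form \eqref{eq:form} satisfies $\|c_\star-\bar c\|_\infty\ge\kappa K^{-2/\ell}$.
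\end{proposition}
\begin{proof}
If $b>\bar c$ at $(x_0,y_0)$, the error is bounded below by a constant. Otherwise $b\le\bar c-\gamma$ on a neighbourhood $U$ of that point, for some $\gamma>0$. We may assume that the error is less than $\gamma$, so that $c_\star>b$ on $U$.

Choose $d\times\ell$ matrices $P,Q$ with $P^\top\nabla^2_{xy}\bar c(x_0,y_0)Q=I$, and put $x_s=x_0+Ps$ and $y_s=y_0+Qs$. For $s,s'$ in a small fixed cube of $\R^\ell$, we have $(x_s,y_{s'})\in U$ and
\[
\bar c(x_s,y_s)+\bar c(x_{s'},y_{s'})-\bar c(x_s,y_{s'})-\bar c(x_{s'},y_s)\ge|s-s'|^2/2 .
\]
This cube contains $K+1$ points at mutual distances at least $\kappa'K^{-1/\ell}$, with $\kappa'>0$ independent of $K$. For two of them, the same separable term is maximal at $(x_s,y_s)$ and at $(x_{s'},y_{s'})$. The same alternating sum for $c_\star$ is then nonpositive, so $4\|c_\star-\bar c\|_\infty\ge|s-s'|^2/2$.
\end{proof}

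\section{Matching Constructions}\label{sec:upper}

In this section $\X$ is a convex body, and $\Omega$ is a convex body in its interior. After a translation, $0$ is interior to $\Omega$. For $b\in\{-\infty,0\}$, consider the entropic and linearized entropic penalties with prior $q$:
\[
G_{\eps,b}(c)=\eps\int_{\X^2}e^{(c-q)/\eps}\,dx\,dy+\iota(c\ge b).
\]

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] As $K\to\infty$, there are costs $c$ of rank at most $K$ such that, on $\Omega^2$,
\[
0\le q-c\le\big(2\theta_d^{2/d}+o(1)\big)r_K^2 .
\]
\item[(ii)] Let $b\in\{-\infty,0\}$. As $N\to\infty$, there are $\eps=\eps_N>0$ and $N$ measures with continuous positive densities on $\X$ such that \eqref{eq:all}, with penalty $G_{\eps,b}$, has a unique maximizer $c_\star$, and
\[
\Reg_\Omega(c_\star)\le\osc_\Omega(q-c_\star)\le\big(2(4\theta_d)^{2/d}+o(1)\big)\Big(\frac{|\Omega|}{\omega_d}\Big)^{2/d}N^{-4/d}.
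\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower} and \eqref{eq:osc}, these bounds are asymptotically optimal up to the factors $\theta_d^{2/d}$ and $(4\theta_d)^{2/d}$. Neither factor depends on $\Omega$, and both tend to $1$ as $d\to\infty$. By Proposition~\ref{prop:converse}, the cost in (i) is adversarial to $K$ weighted pairs for any prior and any $\eps$.

The proof uses two intermediate results. For a continuous function $w$ on $\Omega$ and $z\in\R^d$, put
\[
w^*(y)=\max_{x\in\Omega}\ \ip xy-w(x),\qquad \Gamma_w(x,y)=w(x)+w^*(y)-\ip xy,\qquad w^z=w+\ip z\cdot .
\]
Then $\Gamma_w\ge0$, the function $q-\Gamma_w$ is separable, and $(w^z)^*(y)=w^*(y-z)$. The gap $\Gamma_w$ vanishes on the graph of $\nabla w$. The first result covers $\Omega^2$ by thin neighbourhoods of such graphs. Most of them are small perturbations of translates of the Brenier map that gave the lower bound.

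\begin{lemma}\label{lem:cover}
Let $\eta>0$. There are constants $L,C>0$ and convex bodies $V_1,\dots,V_M$, with
\[
\Lambda:=L^{-d}\sum_{p=1}^M|V_p|\le(1+\eta)\,2^d\theta_d\,|\Omega|/\omega_d ,
\]
such that the following holds for all small $h>0$. There are smooth, strongly convex functions $w_1,\dots,w_M$ on $\Omega$ such that each $(x,y)\in\Omega^2$ satisfies
\begin{equation}\label{eq:cover}
\Gamma_{w_p^z}(x,y)\le(1+\eta)h^2/2\qquad\text{and}\qquad|y-\nabla w_p^z(x)|\le Ch
\end{equation}
for some $p$ and some $z\in V_p\cap hL\Z^d$.
\end{lemma}

The second result shows that \eqref{eq:all} has a continuous maximizer for regular data, and identifies it for small $\eps$.

\begin{proposition}\label{prop:limit}
Let $\mu_1,\dots,\mu_N\in\Prob(\X)$, $b\in\{-\infty,0\}$ and $\delta>0$. There are $\eps>0$, measures $\tilde\mu_1,\dots,\tilde\mu_N$ with continuous positive densities, and optimal potentials $(\phi_{ij},\psi_{ij})$ for $\T_q(\mu_i,\mu_j)$, with the following property. Problem \eqref{eq:all} for the $\tilde\mu_i$ and $G_{\eps,b}$ has a unique maximizer $c_\star$, and
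\[
\Big\|c_\star-\max\big(b,\ \max_{i\ne j}\phi_{ij}\oplus\psi_{ij}\big)\Big\|_\infty\le\delta .
\]
\end{proposition}

Both are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eta>0$ and apply Lemma~\ref{lem:cover}. It suffices to prove both bounds, for large $K$ and $N$, up to a factor that tends to $1$ as $\eta\to0$.

(i) There are $(\Lambda+o(1))h^{-d}$ pairs $(p,z)$ with $z\in V_p\cap hL\Z^d$. Take $h^d=(1+\eta)\Lambda/K$, so that there are at most $K$ of them for large $K$. Let $c=\max_{p,z}(q-\Gamma_{w_p^z})$, with the one-variable functions extended continuously to $\X$. On $\Omega^2$,
\[
0\le q-c\le(1+\eta)h^2/2\le2(1+\eta)^{1+4/d}\theta_d^{2/d}r_K^2 .
\]

(ii) We split each shift $z$ into a coarse and a fine part, as in the baby-step giant-step method. The source measure will carry the coarse part and the target measure the fine part.

\emph{The measures.} Put
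\[
n=\lfloor(N/2)^{1/d}\rfloor,\qquad h^d=4(1+\eta)\Lambda/N^2,\qquad S=hL\{0,\dots,n-1\}^d .
\]
Then $nh\to0$, and every $z\in hL\Z^d$ can be written as $z'+s$ with $z'\in nhL\Z^d$ and $s\in S$. Let $\mathcal A$ be the set of pairs $(p,z')$, with $z'\in nhL\Z^d$, such that $z'+S$ meets $V_p$. For large $N$,
\[
\#S\le N/2,\qquad\#\mathcal A\le\frac{\Lambda+o(1)}{(nh)^d}=\frac{(1+o(1))N}{2(1+\eta)}\le N/2 .
\]
Fix a convex body $\Omega'$ that contains $\Omega$ in its interior and lies in the interior of $\X$. For $s\in S$, let $\nu_s$ be uniform on $\Omega'+s$, which is contained in $\X$ for large $N$. By strong convexity, $(w_p^{z'})^*$ is of class $C^1$, with gradient in $\Omega$. For $(p,z')\in\mathcal A$, let
\[
\mu_{p,z'}=\big(\nabla(w_p^{z'})^*\big)_\#\nu_0 .
\]
Complete the list of all $\mu_{p,z'}$ and $\nu_s$ arbitrarily to a list of $N$ measures.

\emph{Their potentials.} Fix $(p,z')\in\mathcal A$ and $s\in S$, and put $w=w_p^{z'+s}$. Let $(\phi,\psi)$ be any optimal potentials for $\T_q(\mu_{p,z'},\nu_s)$. We claim that
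\begin{equation}\label{eq:ident}
(q-\phi\oplus\psi)(x,y)=\Gamma_w(x,y)\qquad\text{if }x\in\Omega\text{ and }y,\nabla w(x)\in\Omega'+s .
\end{equation}
Since $w^*(y)=(w_p^{z'})^*(y-s)$, the map $\nabla w^*$ pushes $\nu_s$ to $\mu_{p,z'}$, and so it is optimal. Put $f=|\cdot|^2/2-\phi$ and $g=|\cdot|^2/2-\psi$. Then $f(x)+g(y)\ge\ip xy$ on $\X^2$. Equality holds at $(\nabla w^*(y),y)$ for almost every $y\in\Omega'+s$, hence for every such $y$ by continuity. It follows that, for $y,y'\in\Omega'+s$,
\[
\ip{\nabla w^*(y)}{y'-y}\le g(y')-g(y)\le\ip{\nabla w^*(y')}{y'-y}.
\]
So $g-w^*$ equals a constant $\kappa$ on the convex set $\Omega'+s$. If $x\in\Omega$ and $y_0=\nabla w(x)$ lies in this set, then $x=\nabla w^*(y_0)$ and $f(x)=\ip x{y_0}-w^*(y_0)-\kappa=w(x)-\kappa$. This proves \eqref{eq:ident}.

\emph{The adversarial cost.} Apply Proposition~\ref{prop:limit} to our $N$ measures with $\delta=\eta h^2$, and let $m=\max(b,\max_{i\ne j}\phi_{ij}\oplus\psi_{ij})$. Then $m\le q$. Given $(x,y)\in\Omega^2$, take $p$ and $z=z'+s$ as in \eqref{eq:cover}, so that $(p,z')\in\mathcal A$. As $Ch$ and $\max_S|s|$ tend to $0$, both $y$ and $\nabla w_p^z(x)$ lie in $\Omega'+s$ for large $N$, uniformly in $(x,y)$. By \eqref{eq:ident}, $q-m\le(1+\eta)h^2/2$ on $\Omega^2$. Therefore
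\[
\osc_\Omega(q-c_\star)\le(1+5\eta)\frac{h^2}2\le2(1+5\eta)(1+\eta)^{4/d}\Big(\frac{4\theta_d|\Omega|}{\omega_dN^2}\Big)^{2/d}.\qedhere
\]
\end{proof}

\begin{remark}[Affine terms are not optimal]\label{rk:simplex}
The obvious approximation of $q$ is a maximum $c$ of $K$ affine functions $l_k(x-y)$. Suppose that $0\le q-c\le\delta$ on $\Omega^2$. Each function $|v|^2/2-l_k(v)$ is nonnegative and $1$-strongly convex on $\Omega-\Omega$, so the set where it is at most $\delta$ lies in a ball of radius $\sqrt{2\delta}$. Thus $2\delta\ge(|\Omega-\Omega|/(\omega_dK))^{2/d}$. For a simplex, $|\Omega-\Omega|=\binom{2d}d|\Omega|$ \citep{RS}, so this approximation loses a factor that tends to $4$ as $d\to\infty$.
\end{remark}

\begin{remark}[Role of the prior]
Part (ii) takes $q$ as the prior, while Corollary~\ref{cor:N} holds for every prior, including this favourable one. With a separable prior, more measures may not help at all. Suppose that the sum runs over all pairs $(\mu_i,\nu_j)$ from two families with continuous positive densities $f_i,g_j$. Product plans give $\sum_{i,j}\T_c(\mu_i,\nu_j)\le\iint c(x,y)f(x)g(y)\,dx\,dy$, where $f=\sum f_i$ and $g=\sum g_j$, with equality for separable $c$. So for the penalty \eqref{eq:ent}, with $c_0$ separable and $\rho$ the Lebesgue measure, the maximizer is $c_0+\eps(\log f\oplus\log g)$. It is separable however large the families are.
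\end{remark}

\section{Conclusion}

Under an entropic penalty, each pair of measures adds at most one separable term to the adversarial cost, and the nonnegativity constraint adds one more. The least regret that $N$ measures can achieve on a convex body is therefore of order $N^{-4/d}$. Its asymptotic constant is determined by the volume of the body, up to the factor $(4\theta_d)^{2/d}$. We have not determined the exact constant in fixed dimension, and Proposition~\ref{prop:time} does not cover time penalties given by integral norms. The lower bounds also leave aside penalties without a floor, such as the Mahalanobis constraint of the subspace robust Wasserstein distance \citep{SRW}. They show that, for learning a smooth nondegenerate cost in high dimension from few measures through \eqref{eq:all}, one has to use a penalty without a floor.

\appendix
\section{Proofs}

\subsection{Proof for Lemma~\ref{lem:cover}}

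\begin{proof}
Near the graph of $\nabla w$, the sublevel sets of $\Gamma_w(x,\cdot)$ are close to ellipsoids whose shape depends on $x$. We cut $\Omega$ into cells, use a near-optimal covering by ellipsoids in each cell, and treat the walls between cells separately. Fix a small $\sigma>0$. We choose the grid, then a wall thickness $t$, then $L$, and finally $h$.

\emph{Cells.} Let $\nabla u$ be the Brenier map from $(1+\sigma)\Omega$ to $-(1+\sigma)\Omega$. The function $u$ is smooth near $\Omega$, and $H=\nabla^2u$ is positive definite with determinant $1$. By convexity of $\Omega$,
\begin{equation}\label{eq:range}
y-\nabla u(x)\in(2+\sigma)\Omega\qquad\text{for }x,y\in\Omega .
\end{equation}
Put $V=(2+2\sigma)\Omega$. Take a cubical grid, and a point $x_Q\in Q\cap\Omega$ in each closed cube $Q$ that meets $\Omega$. If the grid is fine enough, then $H(x)^{-1}\preceq(1+\sigma)H(x_Q)^{-1}$ on $Q\cap\Omega$. The ellipsoid $E_Q=H(x_Q)^{1/2}B$ has volume $\omega_d$.

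\emph{Walls.} A wall is a hyperplane $\{x_i=s\}$ that contains a facet of one of these cubes. Let $W$ be the number of walls, $R=\max_\Omega|x|$ and $V'=(2R+2)B$. Choose $t\in(0,1)$ with
\[
2W\sqrt t\,\theta_d|V'|/\omega_d\le\sigma .
\]
Let $D_i$ be the diagonal matrix with $1/t$ in position $i$ and $1$ elsewhere on the diagonal. The ellipsoid $E_i=D_i^{1/2}B$ has volume $\omega_d/\sqrt t$. For each cube $Q$, let $\chi_Q$ be a smooth function supported in the interior of $Q$, equal to $1$ at the points of $Q$ whose distance to $\partial Q$ is at least $t/2$.

\emph{Coverings.} There are finitely many ellipsoids. So for $L$ large, $[0,L]^d$ is covered by $M_0$ translates $\xi_{Q,j}+E_Q$ for each $Q$, and by $M_1$ translates $\xi_{i,j}+E_i$ for each $i$, where
\[
M_0\le(1+\sigma)\theta_dL^d/\omega_d,\qquad M_1\le2\sqrt t\,\theta_dL^d/\omega_d .
\]

\emph{The functions.} For each $j\le M_0$ we take the function
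\[
w(x)=u(x)+h\sum_Q\chi_Q(x)\ip{\xi_{Q,j}}x ,
\]
with associated body $V$. For each wall $\{x_i=s\}$ and each $j\le M_1$ we take
\[
w(x)=v(x)+h\ip{\xi_{i,j}}x,\qquad v(x)=\tfrac12\ip{D_i(x-se_i)}{x-se_i},
\]
with associated body $V'$. Then
\[
\Lambda\le(1+\sigma)^{d+1}2^d\theta_d|\Omega|/\omega_d+\sigma .
\]
For small $h$, these functions are bounded in $C^3(\Omega)$ and satisfy $\nabla^2w\succeq\kappa I$ on $\Omega$, with bounds and $\kappa>0$ independent of $h$.

\emph{Choice of $w$ and $z$.} Let $(x,y)\in\Omega^2$. Suppose first that $x$ is at distance more than $t$ from every wall, and let $Q$ be the cube containing it. Write
\[
y-\nabla u(x)=z+h\xi_{Q,j}+h\zeta,\qquad z\in hL\Z^d,\quad\zeta\in E_Q .
\]
By \eqref{eq:range}, $z\in V$ for small $h$. Near $x$, the $j$-th function $w$ equals $u+h\ip{\xi_{Q,j}}\cdot$.

Suppose instead that $|x_i-s|\le t$ for some wall. Then $|y-\nabla v(x)|\le2R+1$. Write $y-\nabla v(x)=z+h\xi_{i,j}+h\zeta$ with $z\in hL\Z^d$ and $\zeta\in E_i$. For small $h$ we have $z\in V'$, and we take the $j$-th function $w$ of this wall.

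In both cases,
\[
y-\nabla w^z(x)=h\zeta,\qquad\ip\zeta{\nabla^2w(x)^{-1}\zeta}\le1+\sigma,\qquad|\zeta|\le C,
\]
where $C$ is the largest semi-axis of the ellipsoids.

\emph{The gap.} By definition,
\[
\Gamma_{w^z}(x,y)=\max_{x'\in\Omega}\ h\ip\zeta{x'-x}-\big[w(x')-w(x)-\ip{\nabla w(x)}{x'-x}\big].
\]
The bracket is at least $\kappa|x'-x|^2/2$, so the maximizer satisfies $|x'-x|\le2Ch/\kappa$. There the bracket equals $\frac12\ip{\nabla^2w(x)(x'-x)}{x'-x}+O(h^3)$. Maximizing the resulting quadratic over $\R^d$ gives $\Gamma_{w^z}(x,y)\le(1+\sigma)h^2/2+O(h^3)$, uniformly in $(x,y)$. Taking $\sigma$ small enough in terms of $\eta$, $d$ and $|\Omega|$ proves the lemma.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:limit}}

\begin{proof}
Index the ordered pairs by $k=1,\dots,K$. Suppose first that the $k$-th pair has continuous densities $f_k,g_k$ with values in $[\alpha,\beta]\subset(0,\infty)$. Put
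\[
D=\diam\X,\qquad\tau=\eps\max\big(|\log\alpha|,\ |\log(K\beta+|\X|)|\big).
\]
For bounded Borel functions $\phi=(\phi_k)$ and $\psi=(\psi_k)$, let $m=\max(b,\max_k\phi_k\oplus\psi_k)$ and
\[
J(\phi,\psi)=\sum_k\Big(\int\phi_kf_k+\int\psi_kg_k\Big)-\eps\iint e^{(m-q)/\eps}.
\]
The functional $J$ is concave.

\emph{Optimizing in $\phi$.} For fixed $\psi$, maximizing $J$ amounts to maximizing, for each $x$, the function
\[
j_x(t)=\sum_kt_kf_k(x)-\eps\int_\X e^{(m_t(y)-q(x,y))/\eps}\,dy,\qquad m_t=\max\big(b,\max_k(t_k+\psi_k)\big),
\]
over $t\in\R^K$. It is jointly continuous in $(x,t)$. It tends to $-\infty$ as $|t|\to\infty$, uniformly in $x$: the exponential controls large positive coordinates, and $f_k\ge\alpha$ controls large negative ones.

If $t$ and $t'$ are both maximizers, comparison with their midpoint gives $m_t=m_{t'}$ almost everywhere, by strict convexity of the exponential. Their coordinatewise maximum then has the same integral term, and it has a larger linear term unless $t=t'$. So the maximizer $t(x)$ is unique, and hence continuous in $x$.

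At $t=t(x)$, put $I_k=\int e^{(t_k+\psi_k(y)-q(x,y))/\eps}\,dy$. Increasing $t_k$ by $s>0$ changes $j_x$ by at least $s\alpha-\eps(e^{s/\eps}-1)I_k$. Letting $s\to0$ gives $I_k\ge\alpha$. Decreasing all coordinates by $s$ changes $j_x$ by at least
\[
-sK\beta+\eps(1-e^{-s/\eps})\int_{\{m_t-s\ge b\}}e^{(m_t(y)-q(x,y))/\eps}\,dy .
\]
Letting $s\to0$ bounds the integral over $\{m_t>b\}$ by $K\beta$. On $\{m_t=b\}$ the integrand is at most $1$, since $b\le q$. Hence $I_k\le K\beta+|\X|$, so $|\eps\log I_k|\le\tau$. In other words,
\begin{equation}\label{eq:soft}
\Big|\,t_k(x)+\eps\log\int_\X e^{(\psi_k(y)-q(x,y))/\eps}\,dy\,\Big|\le\tau .
\end{equation}
The logarithmic term is $D$-Lipschitz in $x$.

\emph{Sweeps.} Starting from any bounded $(\phi,\psi)$, optimize in $\phi$, then in the same way in $\psi$. Then add opposite constants to $\phi_k$ and $\psi_k$ so that $\phi_k$ vanishes at a fixed point of $\X$. Call this a sweep. A sweep does not decrease $J$, and its output is continuous. By \eqref{eq:soft} and its analogue for $\psi$, each output function is within $\tau$ of a $D$-Lipschitz function and is bounded by $C_0=2D^2+3\tau+\eps\big|\log|\X|\big|$. Moreover,
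\begin{equation}\label{eq:feas}
\int_\X e^{(\phi_k(x)+\psi_k(y)-q(x,y))/\eps}\,dx\le e^{\tau/\eps}\qquad\text{for all }y\text{ and }k .
\end{equation}

\emph{Existence and uniqueness.} The tuples $(\phi,\psi)$ bounded by $C_0$ form a weakly compact convex subset of $L^2$. On it $J$ is concave and strongly continuous, hence weakly upper semicontinuous, so $J$ has a maximizer there. This maximizer is global, because the set contains the output of every sweep. One more sweep makes it continuous. Denote it by $(\phi,\psi)$, and let $c_\star$ be the associated function $m$.

Let $O(c)$ be the objective of \eqref{eq:all}. If $c\ge b$ is any cost, with optimal potentials $(\phi',\psi')$, then $\max(b,\max_k\phi'_k\oplus\psi'_k)\le c$, and so
\begin{equation}\label{eq:chain}
O(c)\le J(\phi',\psi')\le J(\phi,\psi)\le O(c_\star).
\end{equation}
The last step uses $\phi_k\oplus\psi_k\le c_\star$. Thus $c_\star$ is a maximizer. It is unique because $O$ is strictly concave on its domain.

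\emph{The limit.} Now let the $\mu_i$ be arbitrary, and write $(\mu_{(k)},\nu_{(k)})$ for the $k$-th pair. Choose $\mu_i^n\to\mu_i$ weakly, with continuous positive densities. Then choose $\eps_n\to0$ so fast that $\tau_n\to0$. Let $(\phi^n,\psi^n)$ be the continuous maximizers found above. They are uniformly bounded and within $\tau_n$ of $D$-Lipschitz functions. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to Lipschitz functions $(\bar\phi,\bar\psi)$.

We have $\bar\phi_k\oplus\bar\psi_k\le q$. Otherwise, for some $y$ and $\gamma>0$, the integrand in \eqref{eq:feas} would exceed $e^{\gamma/\eps_n}$ on a fixed set of positive volume for all large $n$, which contradicts $\tau_n\to0$. Next, \eqref{eq:chain} with $c=q$ gives
\[
\sum_k\Big(\int\phi_k^n\,d\mu_{(k)}^n+\int\psi_k^n\,d\nu_{(k)}^n\Big)\ge J(\phi^n,\psi^n)\ge\sum_k\T_q(\mu_{(k)}^n,\nu_{(k)}^n)-\eps_n|\X|^2 .
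\]
In the limit, the dual values of the feasible pairs $(\bar\phi_k,\bar\psi_k)$ sum to at least $\sum_k\T_q(\mu_{(k)},\nu_{(k)})$. Hence each pair is optimal. Along the subsequence, the maximizers $c_\star^n$ converge uniformly to $\max(b,\max_k\bar\phi_k\oplus\bar\psi_k)$. Taking $\tilde\mu_i=\mu_i^n$ and $\eps=\eps_n$ for a large $n$ in the subsequence completes the proof.
\end{proof}

\end{document}
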